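\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\XX}{\mathbb X}
\newcommand{\VV}{\mathbb V}
\newcommand{\MM}{\mathbb M}
\newcommand{\en}{\mathfrak e}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{Sharp field-independent bounds for the support\\ of a magnetically controlled Vlasov--Poisson plasma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An external magnetic field does no work on a Vlasov--Poisson plasma. This leads to bounds on the support that hold for all fields at once and fix the time horizon of optimal control problems. We determine the exact order of these bounds. The plasma is globally neutral and consists of electrons and heavier ions, the initial datum is an arbitrary nonzero, compactly supported $C^1$ distribution, and the size of the field is not restricted. In the dimensions $(d_x,d_v)=(1,2)$, $(2,2)$ and $(2,3)$, the supremum over all fields of the speed reached by time $t$ is comparable to $(1+t)^\alpha$ with $\alpha=\frac12$, $1$ and $2$, respectively. For the radius of the spatial support the order is $(1+t)^{\alpha+1}$. In two space dimensions, the lower bounds come from an almost lossless cascade of kinetic energy through ever smaller and faster clouds. In dimension $(3,3)$, the same cascade gives a divergence-free and curl-free field, smooth on a finite interval $[0,T)$, under which the maximal speed blows up like $(T-t)^{-3}$ up to a logarithmic factor.
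\end{abstract}

\noindent\textbf{Key words.} Vlasov--Poisson system, external magnetic field, velocity support, bilinear control, energy cascade.

\smallskip
\noindent\textbf{AMS subject classifications.} 35Q83, 35B40, 35B44, 93C20, 82D10.

\section{Introduction}

A magnetic field acts on a charged particle by turning its velocity. It can change the speed only indirectly, by rearranging the charges that generate the electric field. Anyone who steers a plasma magnetically needs to know how strong this indirect effect can be, because it decides for how long the particles are sure to stay in a given region of phase space. In this paper, we answer this question for the Vlasov--Poisson model.

Let $f^+$ and $f^-$ be the distribution functions of ions and electrons, with masses $m_+>m_-$. Positions lie in $\RR^{d_x}$ and velocities in $\RR^{d_v}$, where
\[
d=(d_x,d_v)\in\{(1,2),(2,2),(2,3),(3,3)\}.
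\]
We regard $\RR^{d_x}$ as the span of the first coordinate vectors of $\RR^{d_v}$ and write $\Pi$ for the projection onto it. The system reads
\begin{equation}\label{VP}
\partial_tf^\pm+\Pi v\cdot\partial_xf^\pm+\gamma_\pm(E_f+v\times B)\cdot\partial_vf^\pm=0,\qquad f^\pm|_{t=0}=\mathring f^\pm,
\end{equation}
with $\gamma_-=-1$, $\gamma_+=m_-/m_+\in(0,1)$ and
\[
E_f=K*(\rho^+-\rho^-),\qquad \rho^\pm=\int f^\pm\dd v,\qquad K(x)=\frac{x}{|\mathbb S^{d_x-1}|\,|x|^{d_x}}.
\]
If $d_v=2$, the field $B=B(t,x)$ is a scalar and $v\times B=(v_2B,-v_1B)$. Throughout, we assume that
\begin{equation}\label{data}
0\le\mathring f^\pm\in C_c^1,\qquad \iint\mathring f^+\dd x\dd v=\iint\mathring f^-\dd x\dd v>0 .
\end{equation}
Apart from the unit of the ion velocity, this is the setting of Bartsch, Knopf, Scheurer \& Weber \cite{BKSW}. We denote by $\XX_B(t)$ and $\VV_B(t)$ the largest values of $|x|$ and $|v|$ on the supports of $f^\pm(s)$, $0\le s\le t$.

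For $B=0$, global classical solutions in three dimensions are due to Pfaffelmoser \cite{Pf} and Lions \& Perthame \cite{LP}. Wang \cite{Wang} recently showed that the velocity support of a single repulsive species then stays bounded. For a neutral plasma with $d=(1,2)$ and $B=0$, Glassey, Pankavich \& Schaeffer \cite[Theorem~1.6]{GPS} proved that the speeds are $O(\sqrt{1+t})$. External fields were included by Knopf \cite{Knopf}, by Rege \cite{Rege}, and by Ben Porat, Gagnebin, Iacobelli \& Junn\'e \cite{BGIJ}. The result of Wu \cite{Wu} covers one species in three dimensions with $C^1$ fields in $L^1_{\rm loc}(L^\infty_x)$. The global three-dimensional estimates in these works depend on a norm of the field.

Estimates that do not depend on $B$ were obtained by Knopf \& Weber \cite{KW} for $d=(2,3)$. They underlie the control problem in \cite{BKSW}, which is posed on a time interval during which no field can drive a particle out of $\{|x|\le R_x,\ |v|\le R_v\}$. The proof of \cite[Proposition~3.1]{BKSW} uses $\VV_B(t)\le C(1+t)$ for $d=(1,2)$ and $\VV_B(t)\le C(1+t)^5$ for $d=(2,3)$, and \cite[Remark~3.2]{BKSW} asks whether an estimate of this kind exists for $d=(3,3)$. We know of no corresponding lower bounds for neutral plasmas. The focusing solutions of Ben-Artzi, Calogero \& Pankavich \cite{BCP} use data that depend on the size to be reached. The Vlasov--Maxwell singularities of Huang, Wu \& Xiong \cite{HWX} arise from specially constructed data and have bounded speeds.

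In the present work, we prove that for \emph{every} datum satisfying \eqref{data} and $d_x\le2$,
\begin{equation}\label{main}
\sup_B\VV_B(t)\asymp(1+t)^\alpha,\qquad \sup_B\XX_B(t)\asymp(1+t)^{\alpha+1}.
\end{equation}
The suprema run over all $C^1$ fields, without a bound on their size, and $\asymp$ denotes comparability up to constants depending on the datum and the mass ratio. The exponents, and the longest field-independent time horizon for large radii, are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
$d$ & $\alpha$ & order of the time horizon\\ \hline
$(1,2)$ & $1/2$ & $\min\{R_v^{2},R_x^{2/3}\}$\\
$(2,2)$ & $1$ & $\min\{R_v,R_x^{1/2}\}$\\
$(2,3)$ & $2$ & $\min\{R_v^{1/2},R_x^{1/3}\}$
\end{tabular}
\end{center}
The upper bounds need only standard tools, and our main contribution is the lower bounds. The fields that realize them depend on $t$. For $d_x=2$, we also find one field that attains the velocity bound at all large times up to a logarithmic factor. For $d=(3,3)$, our construction produces blow-up at the rate $(T-t)^{-3}$, again up to a logarithmic factor, so the question in \cite{BKSW} has a negative answer. Whenever $d_v=3$, we only use combinations of three uniform fields and one quadrupole field, in the spirit of the fixed coils of \cite{KWcoils}.

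Several ideas are borrowed. Averaging in a pulsed rotating frame is a technique from magnetic resonance \cite{HW}, and the generation of polynomial rotation profiles by Lie brackets goes back to Li \& Khaneja \cite{LK}; see \cite{KPS} for related controllability results for Liouville equations. Our compression step is the ballistic bunching of accelerator physics. Letting a configuration hand its energy to a smaller copy of itself is the strategy of Tao \cite{Tao} for an averaged Navier--Stokes equation.

Section~\ref{s:pre} collects preliminaries, and Section~\ref{s:up} contains the upper bounds. In Section~\ref{s:rel}, we show that fast pulses can stop or reverse the motion of the plasma locally in space. Section~\ref{s:cas} builds the cascade from these operations, and Section~\ref{s:opt} contains the main theorems.

\section{Notation and preliminaries}\label{s:pre}

We write $z=(x,v)$, $j^\pm=\int\Pi v\,f^\pm\dd v$, $\rho=\rho^+-\rho^-$ and $j=j^+-j^-$. A \emph{particle} is a characteristic that starts in the support of the distribution. Matrices carry the operator norm. The cube $[-r,r]^n$ is denoted by $Q_r$, with $n$ clear from the context. We fix $\psi\in C_c^\infty((-2,2)^{d_x};[0,1])$ with $\psi=1$ on $Q_1$. Unless stated otherwise, positive constants $c,C$ depend only on $d$, $\gamma_+$ and $\mathring f$.

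We use the standard local theory in the following form. Suppose that each species is transported by a divergence-free vector field that is affine in $E_f(t,x)$, has $C^1$ coefficients, and satisfies $|\dot x|\le C|v|$ and $|v\cdot\dot v|\le C|v||E_f|$. Then data in $C_c^1$ launch a unique $C^1$ solution, which continues as long as its velocity support is bounded. The iteration in \cite[Section~1.2]{Rein} applies to such systems; compare \cite[Section~3.1]{BKSW}.

We also use a consequence of Brouwer's fixed point theorem. If a continuous map on a box moves no point by more than $\varepsilon$, then its image contains every point whose closed $\varepsilon$-ball lies in the box. Thus a lower bound for a distribution function on a box survives a small perturbation of the particles, on a slightly smaller box.

\begin{lemma}[Dependence of the electric field on the positions]\label{l:field}
Let $\mu$ be a finite measure, and let $X,X'$ be measurable maps into $\{|x|\le L\}$ whose image measures have densities at most $\varrho$. If $|x|,|x'|\le L$ and $|x-x'|+\sup|X-X'|\le r$, then
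\[
\int|K(x-X)|\dd\mu\le C\varrho L,\qquad
\int|K(x-X)-K(x'-X')|\dd\mu\le C\varrho\,r\log(e+L/r).
\]
If $d_x=1$, the second integral is at most $4\varrho r$, and the density bound is needed only for $X$.
\end{lemma}

\begin{proof}
The first bound is immediate. Where $|x-X|\le2r$, we have $|x'-X'|\le3r$, so each kernel contributes at most $C\varrho r$. Elsewhere the integrand is at most $Cr|x-X|^{-d_x}$. For $d_x=1$, the integrand is at most $1$ on the first set and vanishes on the second.
\end{proof}

The next lemma provides the only property of the datum that our constructions need.

\begin{lemma}[Existence of a current]\label{l:cur}
For the solution with $B=0$, there are $t_0\ge0$, $\sigma\in\{+,-\}$ and $x_0$ such that $j^\sigma(t_0,x_0)\ne0$.
\end{lemma}

\begin{proof}
Otherwise the tensors $P^\pm=|\gamma_\pm|^{-1}\int\Pi v(\Pi v)^Tf^\pm\dd v$ satisfy $\operatorname{div}P^\pm=\pm\rho^\pm E_f$. If $d_x\ge2$, testing with $x$ gives
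\[
0>-\int\operatorname{tr}(P^++P^-)\dd x=\frac12\iint(x-y)\cdot K(x-y)\rho(x)\rho(y)\dd x\dd y .
\]
The right-hand side vanishes by neutrality if $d_x=2$ and equals $\frac12\|E_f\|_2^2$ if $d_x=3$, a contradiction.

If $d_x=1$, then $E_f$ has compact support and $P^++P^-=E_f^2/2$. On a component of $\{E_f\ne0\}$, both $P^\pm$ would be monotone and vanish at the endpoints, which is impossible. Hence $E_f=0$ and $P^\pm=0$, contrary to \eqref{data}.
\end{proof}

\section{Upper bounds that are independent of the magnetic field}\label{s:up}

For $d_x\le2$, we follow the energy of a single particle along its characteristic, a classical device; compare \cite{Horst,GPS}.

\begin{proposition}[Upper bounds]\label{p:up}
Let $B$ be of class $C^1$, and let $U$ be the potential of $E_f=-\partial_xU$ obtained by convolving $\rho$ with the fundamental solution of $-\Delta$.
\begin{enumerate}
\item[(a)] If $d_x\le2$, the solution of \eqref{VP} is global, and
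\[
\|\partial_tU(t)\|_\infty\le C\,\VV_B(t)^{2-1/\alpha},\qquad \VV_B(t)\le C(1+t)^\alpha,\qquad \XX_B(t)\le C(1+t)^{\alpha+1}.
\]
\item[(b)] If $d=(3,3)$, then $\VV_B(t)\le\VV_B(s)+C\int_s^t\VV_B^{4/3}$ for $s\le t$ in the interval of existence. In particular, blow-up at time $T$ implies $\VV_B(t)\ge c(T-t)^{-3}$.
\end{enumerate}
\end{proposition}

\begin{proof}
By neutrality, $U(0)$ is bounded and $E_f\in L^2$. The quantities $\|f^\pm\|_1$, $\|f^\pm\|_\infty$ and $\sum_\pm|\gamma_\pm|^{-1}\iint|v|^2f^\pm+\|E_f\|_2^2$ are conserved. The usual interpolation in $v$ therefore gives
\begin{equation}\label{interp}
\|j^\pm\|_1+\|j^\pm\|_{(d_v+2)/(d_v+1)}+\|\rho^\pm\|_{(d_v+2)/d_v}\le C .
\end{equation}
The continuity equation yields $\partial_tU(x)=\int K(x-y)\cdot j(y)\dd y$, which is bounded if $d_x=1$. If $d_x=2$, we split the integral at distance $r=\VV_B^{-(d_v+2)/2}$ and obtain
\[
\|\partial_tU\|_\infty\le C\big(r\,\VV_B^{d_v+1}+r^{-d_v/(d_v+2)}\big)\le C\,\VV_B^{d_v/2}.
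\]
This is the first estimate in (a). Along a particle we have
\begin{equation}\label{single}
\frac{\mathrm d}{\mathrm dt}\Big(\frac12|v|^2+\gamma_\pm U(t,x)\Big)=\gamma_\pm\partial_tU(t,x).
\end{equation}
As $\|U(t)\|_\infty\le C+\int_0^t\|\partial_tU\|_\infty$, we infer $\VV_B(t)^2\le C+C\int_0^t\VV_B^{2-1/\alpha}$. This implies the rest of (a).

For $d=(3,3)$, splitting at $r=\VV_B^{-5/3}$ gives the classical bound $\|E_f\|_\infty\le C(r\VV_B^3+r^{-4/5})\le C\VV_B^{4/3}$, and (b) follows.
\end{proof}

\section{Relaxation of the control system}\label{s:rel}

If $d_v=2$, a \emph{control} is any smooth field $B$. If $d_v=3$, a control is a field of the form
\begin{equation}\label{coil}
B(t,x)=u(t)+u_4(t)\,b_*(x),\qquad
b_*(x)=\begin{cases}(x_1,-x_2,0)&\text{if }d_x=2,\\ (x_1,x_2,-2x_3)&\text{if }d_x=3,\end{cases}
\end{equation}
with smooth $u(t)\in\RR^3$ and $u_4(t)\in\RR$. The fields \eqref{coil} are divergence-free and curl-free.

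\subsection{The relaxed system}

For a vector or scalar $b$, let $\hat b$ be the skew matrix $v\mapsto v\times b$. Let $\MM$ be the linear span of $SO(d_v)$. It consists of all matrices if $d_v=3$, and of the multiplications by complex numbers if $d_v=2$. For $S\in\MM$, a map $R:\RR^{d_x}\to SO(d_v)$ and a force $F$, we set
\[
Y_{S,R}[F](x,v)=\Big(\Pi SRv,\ R^TS^TF-R^T\big((\Pi SRv)\cdot\partial_xR\big)v\Big).
\]
If $S\in SO(d_v)$, then $Y_{S,R}=Y_{I,SR}$ is the pull-back of $(\Pi v,F(x))$ under the volume-preserving map $(x,v)\mapsto(x,SR(x)v)$. Since $Y_{S,R}$ is linear in $S$, it is divergence-free for every $S\in\MM$. Its quadratic term is orthogonal to $v$.

A \emph{relaxed field} is a sum $Y$ of at most $54$ fields $Y_{S,R}$ with $|S|\le1$ and $R=\exp\hat b$ for a smooth $b=b(x)$. In the \emph{relaxed system}, one species $\sigma$ is transported by $Y[\gamma_\sigma E_f]$, with $Y$ piecewise constant in time. The distribution of the other species does not change.

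Our main example is associated with a smooth map $M:\RR^{d_x}\to\MM$ with $|M|\le1$. Write $M=\sum_ks_k(x)\Theta_k$. Here the $\Theta_k$ are the matrix units if $d_v=3$, and the identity and the quarter turn if $d_v=2$, so that $|s_k|\le1$. Let $L_i$ run through $\hat e_1,\hat e_2,\hat e_3$ if $d_v=3$, and let it be the single matrix $\hat 1$ if $d_v=2$. Put
\[
R_{ki}=\exp\big(\arcsin(s_k/2)L_i\big),\qquad S_{ki}=-\Theta_kL_i/(d_v-1).
\]
Since $R_{ki}-R_{ki}^{-1}=s_kL_i$ and $\sum_iL_i^2=-(d_v-1)I$, we obtain the relaxed field
\begin{equation}\label{YM}
Y_M[F]:=\sum_{k,i}\big(Y_{S_{ki},R_{ki}}-Y_{S_{ki},R_{ki}^{-1}}\big)[F]=\big(\Pi Mv,\ M^TF+q_M(x,v)\big).
\end{equation}
The term $q_M$ is quadratic in $v$ and orthogonal to $v$. Its coefficients are smooth in $M$ and linear in $\partial_xM$. In particular, $Y_M$ vanishes off $\supp M$, and $q_M$ vanishes where $M$ is locally constant. Finally, $Y_{-M}=-Y_M$.

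\subsection{Approximation by magnetic fields}

A \emph{pulse} is a pair $(\exp\gamma_-\hat b,\exp\gamma_+\hat b)$, where $b$ is a time-independent control. Given a closed ball $\mathbb B\subset\RR^{d_x}$, let $\mathcal G$ be the closure in $C^1(\mathbb B)$ of the group generated by the pulses under pointwise multiplication.

\begin{lemma}[Convex combinations of pulses]\label{l:conv}
There is $c_*=c_*(d,\gamma_+)>0$ with the following property. For every relaxed field $Y$ and each species $\sigma$, there are finitely many $R_i=(R_i^-,R_i^+)\in\mathcal G$ and convex weights $\theta_i$ such that, over $\mathbb B$,
\[
\sum_i\theta_iY_{I,R_i^\sigma}=c_*Y,\qquad \sum_i\theta_iY_{I,R_i^{-\sigma}}=0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} We claim that $(\exp\gamma_-\hat b,\exp\gamma_+\hat b)\in\mathcal G$ for every smooth $b$. Only the case $d_v=3$ needs proof. Let $\mathfrak g$ be the set of $C^1$ pairs $(b^-,b^+)$ with $(\exp t\hat b^-,\exp t\hat b^+)\in\mathcal G$ for all $t\in\RR$. By the Trotter and commutator formulas in the Banach algebra of $C^1$ matrix functions, $\mathfrak g$ is a closed Lie algebra under the componentwise cross product.

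For every constant vector $e$, it contains $(\gamma_-e,\gamma_+e)$, hence $(\gamma_-^2e,\gamma_+^2e)$, and hence $(e,0)$ and $(0,e)$. For $i\ne k$ we have $e_k\times(e_i\times b_*)=(b_*)_ke_i$. One more bracket with constants shows that $(x_ke_i,0)\in\mathfrak g$ for all $i$ and all $k\le d_x$. Brackets multiply scalar coefficients, so $\mathfrak g$ contains $(b,0)$ for every polynomial $b$, and likewise $(0,b)$. By density it contains all smooth pairs.

\emph{Step 2.} Let $\mathcal K$ be the convex hull of the constant elements of $\mathcal G$, which is closed under multiplication. It contains a pair with $\sigma$-component $sI$, $s\ne0$, and other component $0$. For $d_v=3$, take $I$ in the $\sigma$-component and average the four diagonal rotations in the other. For $d_v=2$, the pair with components $(1-\theta+\theta\cos\gamma_\pm\beta)I$ lies in $\mathcal K$ for all $\theta\in[0,1]$ and $\beta\in\RR$. As $|\gamma_+|\ne|\gamma_-|$, we can choose $\beta$ with $\cos\gamma_{-\sigma}\beta<0$ and $\cos\gamma_{-\sigma}\beta\ne\cos\gamma_\sigma\beta$, and then $\theta=(1-\cos\gamma_{-\sigma}\beta)^{-1}$.

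The convex hull of $SO(d_v)$ is a neighborhood of $0$ in $\MM$. Indeed, a linear functional that is nonnegative on $SO(d_v)$ has Haar mean zero and so vanishes on $\MM$. Hence, for some $c_*>0$, the set $\mathcal K$ contains each pair with $\sigma$-component $S\in\MM$, $|S|\le54c_*$, and other component $0$.

Write such a pair as a convex combination of constant elements of $\mathcal G$. Multiply these on the right by the pair from Step~1 whose $\sigma$-component is $R$. By linearity in $S$, this represents $Y_{S,R}$ for the species $\sigma$ and $0$ for the other one. It remains to average over $54$ summands, adding zero terms if necessary.
\end{proof}

\begin{proposition}[Approximation of relaxed solutions]\label{p:app}
Let $\bar f$ solve the relaxed system on $[0,\tau]$, with flows $\bar Z^\pm=(\bar X^\pm,\bar V^\pm)$, and let $\varepsilon>0$. There is a control on $[0,\tau/c_*]$, vanishing near both endpoints, for which the solution of \eqref{VP} with datum $\bar f(0)$ exists on this interval. Its flows satisfy
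\[
|X^\pm(t/c_*)-\bar X^\pm(t)|+\big||V^\pm(t/c_*)|-|\bar V^\pm(t)|\big|\le\varepsilon,\qquad |Z^\pm(\tau/c_*)-\bar Z^\pm(\tau)|\le\varepsilon
\]
on $\supp\bar f^\pm(0)$ for all $t\in[0,\tau]$.
\end{proposition}

\begin{proof}
We slow down $\bar f$ by the factor $c_*$, so that its species follow $\bar Y^\sigma=c_*Y$ and $\bar Y^{-\sigma}=0$. Choose a product of closed balls $\mathbb B\times\mathbb B'$, centered at the origin, that contains the unit neighborhood of all supports of $\bar f$. For a control $B$, define $R^\pm(t,x)$ by $\partial_tR^\pm=\gamma_\pm\hat BR^\pm$ and $R^\pm(0)=I$. In the variables $(x,(R^\pm)^Tv)$, the particles of \eqref{VP} follow exactly the field $Y_{I,R^\pm(t)}[\gamma_\pm E_f]$. We use these variables from now on; they leave positions and speeds unchanged.

Let $\varepsilon'>0$ and consider an interval on which $Y$ is constant. Approximate the $R_i$ of Lemma~\ref{l:conv} in $C^1(\mathbb B)$ by finite products of pulses. We form a $1$-periodic control $B_1$, vanishing near the integers, that does the following for each $i$ in turn: it applies the pulses quickly, waits for a time close to $\theta_i$, and undoes the pulses in reverse order. The rotations then return to $I$ after each period. Shortening the pulses does not change the set of rotations that are visited. We can therefore arrange that the period mean of $Y_{I,R^\pm(t)}[F]$ differs from $\bar Y^\pm[F]$ by at most $\varepsilon'(1+|F|)$ on $\mathbb B\times\mathbb B'$. On the given interval we use $h^{-1}B_1(t/h,x)$, where $t$ is measured from its left end and its length is a multiple of $h$.

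As long as the particles remain in $\mathbb B\times\mathbb B'$, the densities are bounded. By Lemma~\ref{l:field}, the functions $t\mapsto(Z^\pm(t),E_f(t,X^\pm(t)))$ are then bounded and equicontinuous, uniformly in the particle and in $h$. Freezing them on each period shows that, for small $h$,
\[
\Big|Z^\pm(t)-Z^\pm(0)-\int_0^t\bar Y^\pm[\gamma_\pm E_f(s)](Z^\pm(s))\dd s\Big|\le C'\varepsilon'.
\]
Here $C'$ depends on the relaxed solution and its fields, but not on $\varepsilon'$ or $h$. By Lemma~\ref{l:field}, the function $r(t)=\max_\pm\sup|Z^\pm(t)-\bar Z^\pm(t)|$ satisfies
\[
r(t)\le C'\varepsilon'+C'\int_0^tr\log(e+1/r)\dd s .
\]
Osgood's lemma gives $r<\min\{\varepsilon,1\}/2$ if $\varepsilon'$ is small. So the particles never leave $\mathbb B\times\mathbb B'$, and the solution exists on the whole interval. At the final time $R^\pm=I$, which completes the proof.
\end{proof}

\section{The energy cascade}\label{s:cas}

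In this section, $d_x\in\{2,3\}$. A cloud that carries a current becomes an oscillating dipole when its motion is repeatedly reversed. Two such clouds exchange energy like coupled oscillators. In one stage of the cascade, a cloud first spends a fraction $O(\delta)$ of its energy on compressing a much smaller cloud, and then passes almost all of the rest to a part of that cloud. To obtain \eqref{main} without loss, we need the cost in time to be polynomial in $1/\delta$.

\subsection{Configurations}

For a distribution $g(y,w)$ and a cutoff function $\chi(y)$, we set
\begin{equation}\label{mJW}
m=\iint\chi^2g,\qquad J=\iint\chi\,\Pi w\,g,\qquad W=\iint\chi\,|w|\,g .
\end{equation}
Let $y_*=e_1/2$ and $\chi_\delta(y)=\psi((y-y_*)/\delta)$. We take $t_0$ and $\sigma$ from Lemma~\ref{l:cur}. The following definition involves constants $\phi>0$, $A\ge20$ and $R_0$, which are fixed in Lemma~\ref{l:start}, and a large exponent $N=N(d)$. All states below are rearrangements of $\mathring f$, so they have the same $L^\infty$ norms.

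\begin{definition}[Configurations]
A state $f$ is an \emph{$(\ell,p,\delta)$-configuration with energy $\mathcal E$} if, for some $x_0$ and $w_0$, the function $g(y,w)=f^\sigma(x_0+\ell y,pw)$ and the parameters satisfy the following conditions.
\begin{enumerate}
\item[(C1)] For $y\in Q_{1/4}$, we have $g\ge\phi$ if $w\in w_0+Q_1$, and $g=0$ if $|w|\ge A$.
\item[(C2)] With $\chi=\chi_\delta$ and $\en=|J|^2/m$, we have
\[
m\ge\delta^4,\qquad W\le A|J|,\qquad \delta^4\le\en\le\delta^{-4},\qquad \mathcal E=\ell^{d_x}p^{d_v+2}\en .
\]
\item[(C3)] On $\supp f^\pm$ we have $|v|\le\delta^{-4}p$ and $|x|\le R_0-2\ell$. Moreover, $\ell(1+p^{d_v-2})\le\delta^N$.
\end{enumerate}
\end{definition}

The cloud in (C2) stores the energy, and (C1) supplies the material for the next cloud.

\begin{lemma}[The first configuration]\label{l:start}
There are $\phi$, $A$, $R_0$ and $p_0$, independent of $N$, with the following property. For every sufficiently small $\delta$, there is $\ell>0$ such that the state at time $t_0$ of the solution with $B=0$ is an $(\ell,p_0,\delta)$-configuration.
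\end{lemma}

\begin{proof}
Take $x_0$ from Lemma~\ref{l:cur}. Choose $v_0$, $\phi$ and $p_0$ such that $f^\sigma(t_0)\ge\phi$ for $x$ near $x_0$ and $v\in v_0+Q_{p_0}$. As $\ell\to0$, the quantities $\delta^{-d_x}m$, $\delta^{-d_x}J$ and $\delta^{-d_x}W$ converge to nonzero limits that do not depend on $\delta$. Let $A\ge20$ exceed both $\VV_0(t_0)/p_0$ and the limit of $W/|J|$, and put $R_0=\XX_0(t_0)+1$. Since $d_x<4$, all conditions hold if first $\delta$ and then $\ell$ is small.
\end{proof}

\subsection{The basic cycle}

Fix an $(\ell,p,\delta)$-configuration and put $a=\delta^{N/3}$. The symbol $O(\cdot)$ refers to constants depending only on $d$, $\gamma_+$ and $\mathring f$. A quantity is \emph{moderate} if it is $O(\delta^{-k})$ with an exponent $k=k(d)$ that does not involve $N$, and $O_*(\cdot)$ refers to moderate constants. Only finitely many such exponents occur. We first choose $N$ large compared with all of them, and then require $\delta\le\delta_0$ for a small $\delta_0\le2^{-N}$. An error $O_*(a)$ is then smaller than each fixed power of $\delta$ with which it is compared.

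We use the variables $y$, $w$ and the time $pt/\ell$. The relaxed system with the field \eqref{YM} becomes
\[
\dot y=\Pi Mw,\qquad \dot w=M^TF+q_M(y,w),\qquad F=\eta K*\int(g-\tilde g)\dd w,\qquad \eta=|\gamma_\sigma|\ell^2p^{d_v-2},
\]
where $\tilde g$ is the rescaled distribution of the other species. Every $M$ will be supported in one of the cubes
\[
\Omega_1=Q_{1/8},\qquad \Omega_2=y_*+Q_{1/8}.
\]
Particles over $\supp M$ stay there, and all others are at rest. Thus all particles lie in $\{|y|\le L\}$ with $L=2R_0/\ell\ge1$, and (C3) gives $\eta\le\eta L\le a^2$.

While the speeds are moderate, so are the densities, and Lemma~\ref{l:field} yields $F=O_*(a^2)$. It also shows that changing the particle positions and the evaluation point by at most $r$ changes the force by
\begin{equation}\label{lip}
O_*\big(\eta\,r\log(e+L/r)\big)=O_*(r+\eta^2).
\end{equation}
Here we used $r\log(e+L/r)\le(r+\eta^2)\log(e+\eta^{-3})$.

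\begin{lemma}[Effect of one cycle]\label{l:cyc}
Suppose that all speeds satisfy $|w|\le\delta^{-15}$. For $i=1,2$, let $M_i$ be supported in $\Omega_i$, with $|M_i|\le1$ and moderate $C^2$ norm. Apply $Y_{M_1}$, $Y_{M_2}$, $Y_{-M_1}$ and $Y_{-M_2}$ in this order, each for time $a$. Then a particle $(y,w)$ of the species $\sigma$ is mapped to
\[
\Big(y,\ w+\eta a^2\big(M_1^TD_2-M_2^TD_1\big)(y)\Big)+O_*(\eta a^3).
\]
Here, with $g$ the distribution at the beginning of the cycle and $y$ in the opposite cube,
\[
D_i(y)=\iint DK(y-y')\,\Pi M_i(y')w'\,g(y',w')\dd y'\dd w' .
\]
\end{lemma}

\begin{proof}
Since $F=O_*(a^2)$, the speeds remain moderate, the solution exists, and all particles move by $O_*(a)$ in phase space. In the second phase, a particle over $\Omega_2$ is displaced by $a\Pi M_2w+O_*(a^2)$. As the cubes are separated, the force on $\Omega_1$ changes in this phase by
\[
\Delta=-\eta aD_2+O_*(\eta a^2).
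\]
For a particle over $\Omega_1$, let $Z(s)$ be its state at time $s$ of the first phase, and $\tilde Z(s)$ its state at time $a-s$ of the third phase. Both curves follow $Y_{M_1}$, with different forces, and $Z(a)=\tilde Z(a)$. Let $r(s)$ be the supremum of $|\tilde Z(s)-Z(s)|$ over these particles. By \eqref{lip}, the two forces differ by $\Delta+O_*(r(s)+\eta^2)$. Gronwall's lemma, applied backwards from $s=a$, gives $r=O_*(\eta a^2)$. We insert this into the integrated equations and use $\eta\le a^2$ to find
\[
\tilde Z(0)-Z(0)=-\int_0^a(0,M_1^T\Delta)(\tilde Z(s))\dd s+O_*(\eta a^3)=\big(0,\eta a^2M_1^TD_2(y)\big)+O_*(\eta a^3).
\]
For particles over $\Omega_2$, we compare the second and fourth phases in the same way. Between them, the particles over $\Omega_1$ are displaced by $-a\Pi M_1w+O_*(a^2)$, which accounts for the opposite sign.
\end{proof}

\subsection{One stage of the cascade}

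We set $\nu=(d_v+2)/d_x+1-d_v$. Thus $\nu=1/\alpha$ if $d_x=2$, and $\nu=-1/3$ if $d_x=3$.

\begin{proposition}[Almost lossless transfer of energy]\label{p:stage}
Let $f$ be an $(\ell,p,\delta)$-configuration with energy $\mathcal E$ and $\delta\le\delta_0$. Let $\delta^{-6}\le\Lambda\le\delta^{-12}$ and $\delta/2\le\delta'\le2\delta$. Then a control that vanishes near the ends of its time interval steers $f$, in a time at most
\[
\delta^{-N}\mathcal E^{-1/d_x}p^{\nu},
\]
to an $(\ell',\Lambda p/2,\delta')$-configuration with $\ell'\le\ell/2$ and energy $(1+O(\delta))\mathcal E$. In the meantime, all speeds are at most $\delta^{-16}p$.
\end{proposition}

\begin{proof}
We work with the rescaled relaxed system until the last step. Let $m_0$, $J_0$ and $\en$ be the initial values in (C2). Then $m_0$, $|J_0|$, $\en$ and their inverses are moderate, and $|J_0|/m_0=\sqrt{\en/m_0}\le\delta^{-4}$. For $y\in Q_\delta$ and $y'\in\supp\chi_\delta$, we have
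\begin{equation}\label{H}
DK(y-y')=DK(y'-y)=H+O(\delta),\qquad H=\kappa\diag(1-d_x,1,\dots,1),
\end{equation}
with a dimensional constant $\kappa>0$.

\medskip
\emph{Step 1: prescribed velocity increments.} Let $G$ be a smooth $\RR^{d_v}$-valued function supported in $Q_\delta$, with $|G|\le4\Lambda$ and moderate $C^2$ norm. Suppose that the $\sigma$-particles over $\supp G$ have speed $O(\Lambda)$ and total mass $O(\delta\en/\Lambda^2)$. We show that the \emph{kick}
\[
(y,w)\mapsto(y,w+G(y))+O_*(a)
\]
can be applied over $\Omega_1$ in time $O_*(1/(\eta a))$. The quantities $J$ and $W$ of $\chi_\delta$ will change by $O(\delta|J_0|)$, and $m$ by $O_*(a)$. We shall use at most two kicks, and the argument allows for these changes.

Put $M_2=\chi_\delta I$, so that $D_2=HJ+O(\delta W)$ on $Q_\delta$. As long as
\begin{equation}\label{boot}
|J|\ge|J_0|/2,\qquad W\le2A|J_0|,
\end{equation}
we have $|D_2|\ge\kappa|J_0|/4$ there. We run $n=\lceil16\Lambda/(\kappa|J_0|\eta a^2)\rceil$ cycles, so that $n\eta a^2=O(\Lambda/|J_0|)$. Before each cycle, we choose $M_1$ with
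\[
n\eta a^2M_1^TD_2=G .
\]
For $d_v=3$ we take $M_1^T=GD_2^T/(n\eta a^2|D_2|^2)$, and for $d_v=2$ we use complex division. Then $|M_1|\le1$, $\supp M_1=\supp G$, and the $C^2$ norm of $M_1$ is moderate.

The errors in Lemma~\ref{l:cyc} add up to $O_*(a)$. Hence after $k\le n$ cycles a particle over $\Omega_1$ has been mapped to $(y,w+kG(y)/n)+O_*(a)$. By the assumption on mass and speed, $D_1=O(\delta\en/\Lambda)$ on $\Omega_2$. A particle over $\Omega_2$ has therefore been displaced by $O_*(a)$, and its velocity has changed by
\[
\chi_\delta(y)\,O(\delta\en/|J_0|)+O_*(a)=\chi_\delta(y)\,O(\delta|J_0|/m_0)+O_*(a).
\]
Integration against $\chi_\delta g$ gives the stated changes of $J$ and $W$. By induction on $k$, both \eqref{boot} and the speed bound of Lemma~\ref{l:cyc} hold throughout.

\medskip
\emph{Step 2: compression.} Define $\lambda>0$ by
\begin{equation}\label{lam}
\Lambda^{2+d_v-d_x}\lambda^{d_x}=\delta\en .
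\end{equation}
Then $1/\lambda$ is moderate and $\lambda\le\delta^3$. If $d=(2,3)$, we also have $\Lambda\lambda\le\delta^{3/2}$. A \emph{drift} with matrix $S$ is the evolution with $M=\psi(16y)S$. Within $Q_{1/16}$, a drift of duration $s\le1$ acts as $(y,w)\mapsto(y+s\Pi Sw,w)+O_*(a)$. Elsewhere it changes speeds by $O_*(a)$. The drifts below displace particles by $O(\delta^{3/2})$, so every particle that ever lies over $Q_\delta$ stays in $Q_{1/16}$. We first describe the maps without their errors.

If $d=(2,3)$, we begin with the kick
\[
G=-\frac{y_1}{\lambda}\,\psi\Big(\frac{y_1}{\Lambda\lambda},\frac{y_2}{\lambda}\Big)e_3,
\]
followed by a drift with $S=e_1e_3^T$ of duration $\lambda$. By (C1), the mass over $\supp G$ is $O(\Lambda\lambda^2)$, so Step~1 applies by \eqref{lam}. Where the cutoff equals $1$, the result is $(y_1,w_3)\mapsto(\lambda w_3,w_3-y_1/\lambda)$. The image of the box in (C1) thus contains
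\[
\mathcal A=\big\{y\in y_c+Q_\lambda,\ \ \Pi w\in\Pi w_0+Q_1,\ \ |w_3|\le\Lambda-A\big\},\qquad y_c=\lambda w_{0,3}e_1 .
\]
All $\sigma$-particles over $Q_\delta$ now satisfy $|\Pi w|\le A+1$ and $|w_3|\le3\Lambda$. If $d_x=d_v$, we omit this preparation and put $y_c=0$ and $\mathcal A=Q_\lambda\times(w_0+Q_1)$.

In all cases, we next apply the kick
\[
G=-\frac\Lambda\lambda(y-y_c)\,\psi\Big(\frac{y-y_c}{\lambda}\Big)
\]
and a drift with $S=I$ of duration $\lambda/\Lambda$. The mass over $\supp G$ is $O(\Lambda^{d_v-d_x}\lambda^{d_x})$, as required in Step~1. On $\mathcal A$, the result is
\[
(y,w)\mapsto\Big(y_c+\frac\lambda\Lambda\Pi w,\ w-\frac\Lambda\lambda(y-y_c)\Big).
\]
The image contains $(\bar y+Q_{\lambda/\Lambda})\times Q_{\Lambda-A}$, where $\bar y=y_c+(\lambda/\Lambda)\Pi w_0=O(\lambda)$.

These maps have moderate Lipschitz constants, so the total error is $O_*(a)$. Their composition has an affine inverse on the last box, so the consequence of Brouwer's theorem from Section~\ref{s:pre} applies. Introduce new variables by
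\[
y=\bar y+(\lambda/\Lambda)y',\qquad w=(\Lambda/2)w' .
\]
The kicks have size at most $2\Lambda$ and $4\Lambda$. We have therefore achieved that
\begin{equation}\label{core}
g\ge\phi\ \text{ for }(y',w')\in Q_{3/4}\times Q_{3/2},\qquad |w'|\le13\ \text{ for all $\sigma$-particles over }\Omega_1 .
\end{equation}

\medskip
\emph{Step 3: exchange of energy.} Let $\chi_1(y)=\chi_{\delta'}(y')$ and $\chi_2=\chi_\delta$. The support of $\chi_1$ lies in $Q_\delta$, and in the variable $y'$ it lies in $Q_{3/4}\setminus Q_{3/8}$. Let $J_i$ and $W_i$ be the current values of \eqref{mJW} for $\chi_i$, and let $m_i$ be the values at the beginning of this step. At that time, \eqref{lam}, \eqref{core} and Step~1 give
\begin{equation}\label{init}
m_1\asymp\frac{\delta^{d_x+1}\en}{\Lambda^2},\qquad
\frac{W_1}{\sqrt{m_1}}=O(\delta\sqrt\en),\qquad
\frac{W_2}{\sqrt{m_2}}=O(\sqrt\en),\qquad
\frac{|J_2|^2}{m_2}=(1+O(\delta))\en .
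\end{equation}
Take $M_2=\chi_2I$. Take $M_1=\chi_1I$ if $d_x=2$, and $M_1=\chi_1\diag(\frac12,1,1)$ if $d_x=3$. Let $\Sigma=\diag(-1,1,\dots,1)$ act on $\RR^{d_x}$. By Lemma~\ref{l:cyc} and \eqref{H}, one cycle changes the velocities over $\Omega_1$ and $\Omega_2$ by
\begin{equation}\label{inc}
\eta a^2\chi_1\big(\kappa\Sigma J_2+O(\delta W_2)\big)\qquad\text{and}\qquad-\eta a^2\chi_2\big(\kappa\Sigma J_1+O(\delta W_1)\big),
\end{equation}
respectively, up to $O_*(\eta a^3)$.

We run $n=\lceil\pi/(2\vartheta)\rceil$ cycles, where $\vartheta=\kappa\eta a^2\sqrt{m_1m_2}$. Since $n\eta a^2$ is moderate, the positions change by $O_*(a)$ in total, and $\iint\chi_i^2g=m_i+O_*(a)$ after every cycle. Put
\[
\xi=\Big(\frac{J_1}{\sqrt{m_1}},\frac{J_2}{\sqrt{m_2}}\Big),\qquad
\zeta=\frac{W_1}{\sqrt{m_1}}+\frac{W_2}{\sqrt{m_2}},\qquad
\mathcal J(\xi_1,\xi_2)=(\Sigma\xi_2,-\Sigma\xi_1).
\]
Integrating \eqref{inc} against $\chi_ig$, we see that the values after $k$ cycles satisfy
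\[
\xi^{k+1}=(I+\vartheta\mathcal J)\xi^k+O(\vartheta\delta\zeta^k)+O_*(\vartheta a),\qquad
\zeta^{k+1}\le(1+C\vartheta)\zeta^k+O_*(\vartheta a).
\]
As $n\vartheta\le2$, it follows that $\zeta^k=O(\sqrt\en)$. The map $\mathcal J$ is orthogonal and $\mathcal J^2=-I$. Hence the powers $(I+\vartheta\mathcal J)^k$, $k\le n$, are bounded, and $(I+\vartheta\mathcal J)^n=\mathcal J+O(\vartheta)$. We conclude that $\xi_1^n=\Sigma\xi_2^0+O(\delta\sqrt\en)$. At the end of this step, therefore,
\begin{equation}\label{transfer}
|J_1|^2/m_1=(1+O(\delta))\en .
\end{equation}

Summing \eqref{inc} over the first $k$ cycles shows that the velocities over $\Omega_1$ have changed by
\[
\chi_1(y)\Big(u^k+O\big(\delta\sqrt{\en/m_1}\big)\Big)+O_*(a).
\]
Here $u^k\in\RR^{d_x}$ is the same for all particles, and $|u^k|=O(\sqrt{\en/m_1})=O(\Lambda\delta^{-2})$. The velocities over $\Omega_2$ have changed by $O(\sqrt{\en/m_2})=O(\delta^{-4})$. All speeds are thus $O(\Lambda\delta^{-2})$, which justifies the use of Lemma~\ref{l:cyc} by induction on $k$. By \eqref{init}, the final values satisfy
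\[
J_1=m_1u^n+O(\delta\sqrt{\en m_1}),\qquad W_1\le m_1|u^n|+O(\delta\sqrt{\en m_1}).
\]
Together with \eqref{transfer}, this gives $W_1\le2|J_1|$.

\medskip
\emph{Step 4: the new configuration.} Set $\ell'=\ell\lambda/\Lambda$ and $p'=\Lambda p/2$. Step~3 does not affect the region $y'\in Q_{3/8}$, so \eqref{core} yields (C1) with $w_0=0$. In the new variables, \eqref{lam}, \eqref{core} and \eqref{transfer} give
\[
m'\asymp\delta^{d_x},\qquad W'\le2|J'|,\qquad \en'=2^{d_v+2}\delta^{-1}(1+O(\delta)),\qquad \mathcal E'=(1+O(\delta))\mathcal E .
\]
This proves (C2). The particles of both species satisfy $|w'|=O(\delta^{-2})$. They have moved only within the cubes $\Omega_i$, hence by less than $\ell/2$ in $x$. Moreover,
\[
\ell'\big(1+(p')^{d_v-2}\big)\le\lambda\delta^N\le\delta^{N+1}\le(\delta')^N .
\]
So (C3) holds as well.

All conditions on the state hold with a positive margin. They persist when the relaxed solution is replaced by a solution of \eqref{VP} according to Proposition~\ref{p:app}, with $\varepsilon$ small enough. The physical time used is
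\[
\frac{\ell}{c_*p}\,O_*\Big(\frac1{\eta a}\Big)=O_*(a^{-1})\,\frac{p^{1-d_v}}{\ell}=O_*(a^{-1})\,\mathcal E^{-1/d_x}p^\nu,
\]
and the factor $O_*(a^{-1})$ is at most $\delta^{-N}$.
\end{proof}

\section{Optimality of the bounds}\label{s:opt}

\subsection{Growth of the support in dimensions \boldmath$(1,2)$, $(2,2)$ and $(2,3)$}

\begin{theorem}[Sharp growth rates]\label{t:main}
Let $m_+>m_-$ and let $\mathring f$ satisfy \eqref{data}. Let $\alpha=\frac12,1,2$ for $d=(1,2),(2,2),(2,3)$, respectively. Then, for all $t\ge0$,
\begin{align*}
c(1+t)^\alpha&\le\sup_B\VV_B(t)\le C(1+t)^\alpha,\\
c(1+t)^{\alpha+1}&\le\sup_B\XX_B(t)\le C(1+t)^{\alpha+1}.
\end{align*}
The suprema may be taken over all $C^1$ fields or only over controls. If $d_x=2$ and $t$ is large, a control can moreover be chosen such that, at some time before $t$, the particles with speed at least $ct^\alpha$ carry kinetic energy at least $c$.
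\end{theorem}

\begin{proof}
The upper bounds are Proposition~\ref{p:up}, and the lower bounds are trivial for bounded $t$. It suffices to find, for every large $P$, a control that achieves $\VV_B\ge P$ and $\XX_B\ge cP^{1+1/\alpha}$ within time $CP^{1/\alpha}$. We always take $B=0$ up to the time $t_0$ of Lemma~\ref{l:cur}.

\medskip
\emph{The case $d_x=2$.} After decreasing $\delta_0$ if necessary, Lemma~\ref{l:start} provides an $(\ell_0,p_0,\delta_0)$-configuration with some energy $\mathcal E_0>0$. These parameters are now fixed. For $n\in\mathbb N$ and $s\in[6,12]$, we apply Proposition~\ref{p:stage} $n$ times, with
\[
\delta_k=\delta_0\,2^{-\min\{k,n-k\}},\qquad \Lambda_k=\delta_k^{-s},\qquad p_{k+1}=\Lambda_kp_k/2 .
\]
Since $\sum_k\delta_k\le4\delta_0$, all energies are comparable to $\mathcal E_0$, uniformly in $n$. We have $p_k\le(2\delta_0^6)^{n-k}p_n$, $\nu\ge\frac12$ and $\delta_0\le2^{-N}$. The total time is therefore at most
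\[
t_0+C\sum_{k<n}\delta_k^{-N}p_k^\nu\le t_0+Cp_n^\nu\sum_{k<n}\big(2^N(2\delta_0^6)^{\nu}\big)^{n-k}\le Cp_n^{1/\alpha}.
\]
Furthermore, $\log p_n=s\frac{\log2}{4}n^2+O(n)$ uniformly in $s$, and $p_n$ is continuous in $s$. So the ranges of $p_n$ and $p_{n+1}$ overlap for large $n$, and we can arrange $p_n=2P$. By (C1), (C2) and $\delta_n=\delta_0$, the particles with speed at least $P$ then carry kinetic energy at least $c\,\ell_n^{d_x}p_n^{d_v+2}\ge c\,\delta_0^4\mathcal E_0$.

We now follow one of these particles for a further time $c_1P^{1/\alpha}$, with $c_1\le1$. Whatever the control, Proposition~\ref{p:up} gives $\|\partial_tU\|_\infty\le CP^{2-1/\alpha}$ during this time. By \eqref{interp} and the polynomial bound on $\XX_B$, we also have $|U|\le C\log P$ on the support. If $c_1$ is small, \eqref{single} shows that the speed of the particle stays above $P/2$. At intervals of length $h$, we apply a uniform pulse of duration $h^2$ that turns its velocity into the direction $e_1$. As $E_f$ is bounded independently of the control, we have $v_1\ge P/3$ between the pulses if $h$ is small. The particle thus travels a distance of at least $c_1P^{1+1/\alpha}/4$.

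\medskip
\emph{The case $d=(1,2)$.} Here we let the plasma oscillate and guide a single particle through its field. We shift $t_0$ to $0$. Let $\varsigma(t)$ be $2$-periodic, with $\varsigma=1$ on $[0,1)$ and $\varsigma=-1$ on $[1,2)$. The relaxed system with the field $Y_{\varsigma I,I}$ has a global solution because $E_f$ is bounded by the mass. By reversibility, this solution is $2$-periodic. Its force $\bar F=\gamma_\sigma E_f$ is bounded, continuous and Lipschitz in $x$. By neutrality, it vanishes outside a fixed interval. The function $\bar F(\cdot,x_0)$ is not constant, since $\partial_tE_f(0,x_0)=-\sigma j^\sigma(0,x_0)\ne0$.

Choose a smooth $2$-periodic $\omega$ with $\omega(0)=0$ and $\int_0^2\bar F(t,x_0)\dot\omega\dd t>0$. Choose also $(x_0,v_0)\in\supp f^\sigma(0)$ with $v_0\ne0$. For the path $\xi=x_0+\lambda\omega$, set
\[
\mathcal H(t)=\frac12|v_0|^2+\int_0^t\bar F(s,\xi(s))\,\dot\xi(s)\dd s .
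\]
The gain per period is a positive multiple of $\lambda$ up to $O(\lambda^2)$. Hence, for a small fixed $\lambda>0$, we have $\mathcal H(t)\ge c(1+t)$ and $\dot\xi^2\le\mathcal H$. After $O(P^2)$ full periods, $\mathcal H\ge2P^2$. From then on we continue the path with $\dot\xi=P$ for a time $P^2$. This changes $\mathcal H$ by $O(1)$, because $\bar F$ has bounded support in $x$. We obtain a path on $[0,\tau]$, $\tau\le CP^2$, with
\[
\dot\xi^2\le\mathcal H,\qquad \mathcal H\ge c,\qquad \mathcal H(\tau)\ge P^2,\qquad \xi(\tau)=x_0+P^3 .
\]
In the rest of the proof, $P$ and $\tau$ are fixed, and constants may depend on them.

Consider a test particle that starts at $(x_0,v_0)$ and obeys $\dot x=\varsigma v_1$, $\dot v=\varsigma\bar Fe_1$. Take a partition $(t_k)$ of $[0,\tau]$ of mesh $h$ that contains all integers in this interval. At each $t_k<\tau$, rotate the velocity by an angle $\beta_k$ such that $\varsigma v_1=\dot\xi$ just after $t_k$. As long as this is possible, $\dot x=\dot\xi+O(h)$. Since $\frac{\mathrm d}{\mathrm dt}\frac12|v|^2=\bar F\dot x$, we then have $x=\xi+O(h)$ and $|v|^2=2\mathcal H+O(h)>\dot\xi^2$. So for small $h$ all rotations are possible, and the test particle ends with $|v|>P$ and $x>P^3/2$. We fix such an $h$; constants may now depend on it too.

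To make a true particle follow this test particle, we modify the periodic solution. At time $t_k$, we rotate the velocities of all $\sigma$-particles by the angle $\beta_k\psi((x-x_k)/\varepsilon)$. Here $x_k$ is the current position of the particle issued from $(x_0,v_0)$. Let $R(x)$ be the product of the rotations applied so far. In the variables $(x,R^Tv)$, the modified evolution is a solution of the relaxed system with the fields $Y_{\varsigma I,R}$.

Call a $\sigma$-particle \emph{marked} once it has been within $2\varepsilon$ of $x_k$ at a time $t_k$, and let $\mu(t)$ be the marked mass. In the original variables, let $r(t)$ be the larger of two distances: the supremum of the distances of the unmarked particles from their periodic counterparts, and the distance of the distinguished particle from the test particle. By Lemma~\ref{l:field}, the corresponding forces differ by at most $C(r+\mu)$. Gronwall's lemma thus bounds $r+\mu$ on $(t_k,t_{k+1})$ by a constant times its value just after $t_k$. At $t_k$, the quantity $r$ does not increase. The mass $\mu$ grows by at most $C(\varepsilon+r)$, because the periodic counterparts of the newly marked particles lie in an interval of length $4\varepsilon+2r$. There are finitely many $t_k$, so $r(\tau)=O(\varepsilon)$.

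We choose $\varepsilon$ small and apply Proposition~\ref{p:app}. This gives a control with $\VV_B\ge P$ and $\XX_B\ge P^3/2$ after the time $\tau/c_*$, which is $O(P^2)$ with a constant independent of $P$.
\end{proof}

\subsection{Growth under a single field}

\begin{theorem}[One control for all times]\label{t:one}
Let $d_x\ge2$ and $m_+>m_-$, and let $\mathring f$ satisfy \eqref{data}. There are an exponent $N'=N'(d)$ and a control $B$ on an interval $[0,T)$ for which the solution of \eqref{VP} exists on $[0,T)$, the function $\XX_B$ is bounded, and the following holds.
\begin{enumerate}
\item[(a)] If $d_x=2$, then $T=\infty$ and $\VV_B(t)\ge c\,t^\alpha(\log t)^{-N'}$ for all large $t$.
\item[(b)] If $d=(3,3)$, then $T<\infty$ and, for $t$ close to $T$,
\[
c(T-t)^{-3}\le\VV_B(t)\le C(T-t)^{-3}|\log(T-t)|^{N'} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We start from Lemma~\ref{l:start} and apply Proposition~\ref{p:stage} infinitely often, with $\delta_k=9\delta_0/(k+3)^2$ and $\Lambda_k=\delta_k^{-6}$. The energies remain comparable to $\mathcal E_0$ because $\sum_k\delta_k\le4\delta_0$. The spatial support remains bounded because particles move by at most $\ell_k\le2^{-k}\ell_0$ in stage $k$. Let $t_k$ be the time at which this stage begins, and let $T=\lim t_k$. For large $k$, we have
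\[
\delta_k^{-1}\le C(\log p_k)^2,\qquad t_{k+1}-t_k\le C\delta_k^{-N}p_k^\nu,\qquad p_k\le\VV_B\le\delta_k^{-16}p_k\ \text{ on }[t_k,t_{k+1}].
\]

If $d_x=2$, then $T=\infty$ by Proposition~\ref{p:up}(a). The numbers $\delta_k^{-N}p_k^\nu$ increase at least geometrically. For $t\in[t_k,t_{k+1}]$, we therefore get $t\le C\,\VV_B(t)^{1/\alpha}(\log\VV_B(t))^{2N}$. Since $\log\VV_B(t)\le C\log t$, this proves (a).

If $d_x=3$, the ratio of consecutive numbers $\delta_k^{-N}p_k^{-1/3}$ is at most $2^N(2\delta_0^6)^{1/3}\le\frac12$. Hence $T<\infty$, and for $t\in[t_k,t_{k+1}]$,
\[
T-t\le C\delta_k^{-N}p_k^{-1/3}\le C\,\VV_B(t)^{-1/3}(\log\VV_B(t))^{2N+11}.
\]
This gives the upper bound in (b). As $\VV_B(t)\to\infty$, the lower bound follows from Proposition~\ref{p:up}(b).
\end{proof}

\subsection{The time horizon of the control problem}

Let $T(R_x,R_v)$ be the supremum of all times $T$ such that, for every $C^1$ field $B$, the solution exists on $[0,T]$ with $\XX_B(T)\le R_x$ and $\VV_B(T)\le R_v$. Up to the unit of the ion velocity, this is the best possible final time in \cite[Proposition~3.1]{BKSW}.

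\begin{corollary}[The longest field-independent horizon]
Let $m_+>m_-$ and let $\mathring f$ satisfy \eqref{data}. If $d_x\le2$, then for all sufficiently large radii,
\[
T(R_x,R_v)\asymp\min\big\{R_v^{1/\alpha},R_x^{1/(\alpha+1)}\big\}.
\]
If $d=(3,3)$, then $T(R_x,R_v)>0$ whenever both radii exceed those of the initial support, but $T(R_x,R_v)$ is bounded independently of the radii. In this case, no locally bounded function of $t\in[0,\infty)$ dominates $\VV_B$ for all smooth, compactly supported fields $B$.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{t:main}, and positivity for $d=(3,3)$ follows from Proposition~\ref{p:up}(b). For the remaining claims, cut off the field of Theorem~\ref{t:one}(b) smoothly, shortly before time $T$ and outside a ball containing the plasma. The resulting fields produce arbitrarily large speeds before time $T$.
\end{proof}

\begin{remark}
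The assumption on the masses cannot simply be dropped. If $m_+=m_-$, $d=(1,2)$ and $\mathring f^+(x,v_1,v_2)=\mathring f^-(x,v_1,-v_2)$, this symmetry persists for every $B$. Then $E_f=0$ and all speeds are constant.

Our controls are very strong and oscillate very fast, and we have not estimated their size. The theorems concern bounds that are uniform over all fields in the model \eqref{VP}, which contains no induced electric field. They do not exclude better bounds for fields subject to fixed constraints, such as the admissible set in \cite{BKSW}. We also do not know whether the logarithms in Theorem~\ref{t:one} can be removed.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{BKSW} J. Bartsch, P. Knopf, S. Scheurer and J. Weber, \emph{Controlling a Vlasov--Poisson plasma by a Particle-In-Cell method based on a Monte Carlo framework}, arXiv:2304.02083.
\bibitem{BCP} J. Ben-Artzi, S. Calogero and S. Pankavich, \emph{Arbitrarily large solutions of the Vlasov--Poisson system}, arXiv:1708.02307.
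\bibitem{BGIJ} I. Ben Porat, A. Gagnebin, M. Iacobelli and J. Junn\'e, \emph{Propagation of velocity moments for the magnetized Vlasov--Poisson system with space-time dependent magnetic fields}, arXiv:2510.22753.
\bibitem{GPS} R. Glassey, S. Pankavich and J. Schaeffer, \emph{On long-time behavior of monocharged and neutral plasma in one and one-half dimensions}, arXiv:0912.5252.
\bibitem{HW} U. Haeberlen and J. S. Waugh, \emph{Coherent averaging effects in magnetic resonance}, Phys. Rev., 175 (1968), pp. 453--467.
\bibitem{Horst} E. Horst, \emph{Symmetric plasmas and their decay}, Comm. Math. Phys., 126 (1990), pp. 613--633.
\bibitem{HWX} F. Huang, J. Wu and H. Xiong, \emph{Finite-time blowup in the nonrelativistic Vlasov--Maxwell system}, arXiv:2612.45070.
\bibitem{KPS} B. Kazandjian, E. Pozzoli and M. Sigalotti, \emph{Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations}, arXiv:2509.24960.
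\bibitem{Knopf} P. Knopf, \emph{Optimal control of a Vlasov--Poisson plasma by an external magnetic field}, Calc. Var. Partial Differential Equations, 57 (2018).
\bibitem{KWcoils} P. Knopf and J. Weber, \emph{Optimal control of a Vlasov--Poisson plasma by fixed magnetic field coils}, Appl. Math. Optim., 81 (2020).
\bibitem{KW} P. Knopf and J. Weber, \emph{On the two and one-half dimensional Vlasov--Poisson system with an external magnetic field: global well-posedness and stability of confined steady states}, arXiv:2104.14179.
\bibitem{LK} J.-S. Li and N. Khaneja, \emph{Control of inhomogeneous quantum ensembles}, Phys. Rev. A, 73 (2006), 030302.
\bibitem{LP} P.-L. Lions and B. Perthame, \emph{Propagation of moments and regularity for the 3-dimensional Vlasov--Poisson system}, Invent. Math., 105 (1991), pp. 415--430.
\bibitem{Pf} K. Pfaffelmoser, \emph{Global classical solutions of the Vlasov--Poisson system in three dimensions for general initial data}, J. Differential Equations, 95 (1992), pp. 281--303.
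\bibitem{Rege} A. Rege, \emph{Propagation of velocity moments and uniqueness for the magnetized Vlasov--Poisson system}, arXiv:2209.03264.
\bibitem{Rein} G. Rein, \emph{Collisionless kinetic equations from astrophysics: the Vlasov--Poisson system}, in Handbook of Differential Equations: Evolutionary Equations, Vol. III, Elsevier, 2007, pp. 383--476.
\bibitem{Tao} T. Tao, \emph{Finite time blowup for an averaged three-dimensional Navier--Stokes equation}, J. Amer. Math. Soc., 29 (2016), pp. 601--674.
\bibitem{Wang} Z. Wang, \emph{Uniform velocity support for the repulsive Vlasov--Poisson system}, arXiv:2611.30914.
\bibitem{Wu} J. Wu, \emph{Moment propagation for the Vlasov--Poisson system with gyroscopic forces, velocity diffusion, and specular reflection}, arXiv:2610.21745.
\end{thebibliography}

\end{document}
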